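# Optimal Representation Recovery in Paired Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired flow matching trains an encoder by predicting the displacement between two independent observations. Its known recovery guarantee relies on the two ends of the interpolation. The guarantee is empty when the velocity field may be steep there, or when training omits those times. We determine the best possible guarantee for every time weighting, every spatial Lipschitz bound $L(t)$, and every dimension. For observations in the unit ball and loss at most $r$, the worst-case mean-square recovery error is $\min\{1,r/\beta,\sqrt{r/\gamma}\}$ up to universal constants. Here $\beta$ is the known endpoint coefficient, and the new coefficient $\gamma$ measures unavoidable near-crossings of interpolation paths. In particular, zero loss guarantees exact recovery if and only if $L(t)\,\mathrm{dist}(t,\{0,\tfrac12,1\})<1$ on a set of times of positive weight. For data with $d$ latent dimensions, crossings alone give the optimal rate $r^{\min\{1/2,\,2/(d+2)\}}$, with no dependence on the observation dimension.

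## 1 Introduction

A generative objective can train a representation only if discarding information has a cost. For an autoencoder, that cost is the reconstruction error. For a conditional flow it is indirect, because the velocity field can read missing information from the state it transports. We study how much information an encoder can discard at a given value of the flow matching loss.

We consider paired flow matching (PairedFM), introduced by Anonymous (2027) on the basis of flow matching (Lipman et al., 2023). A velocity field receives a point on the segment between independent observations $Y_0,Y_1$, together with their representations $h(Y_0),h(Y_1)$, and predicts $Y_1-Y_0$. Theorem 1 of that paper assumes uniform time sampling and an integrable spatial Lipschitz bound $L(t)$. It bounds the error of recovering $Y$ from $h(Y)$ by $R/\beta$, where $R$ is the population loss. The coefficient $\beta$ counts only times with $tL(t)<1$ or $(1-t)L(t)<1$.

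These are the times at which regularity is hardest to ensure. In noise-to-data flow matching, the sharp Lipschitz bound for the exact velocity grows like $(1-t)^{-1}$ at the data endpoint (Stéphanovitch, 2026). PairedFM has data at both endpoints, and the analogous bound $L(t)=1/(t(1-t))$ gives $\beta=0$. Time samplers used in practice may also put very little weight near the endpoints (Esser et al., 2024).

Our analysis uses a second source of information. Differences between observations with the same representation have a common symmetric law at the source and the target. With positive probability, two such differences nearly cancel in the middle of the path while adding in the displacement. A regular velocity cannot fit both paths. We show that the endpoints and these crossings together account for the entire worst-case guarantee.

**Contributions.**

1. **The optimal recovery bound.** We prove upper and lower bounds on the worst-case recovery error that differ by a factor of 100, uniformly over the dimension, time weighting, Lipschitz bound, and loss level (Theorem 1). The earlier guarantee is one term of this bound.
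2. **A necessary and sufficient condition for exact recovery.** We replace integrability of $L$ by an exact threshold involving the times $0,\frac12,1$. The worst-case error is linear in the loss, proportional to its square root, or maximal even at zero loss (Theorem 2 and Corollary 1).
3. **Optimal rates in the latent dimension.** For bi-Lipschitz observation maps, we remove the dependence on the observation dimension and find the optimal exponent for every latent dimension (Theorem 3).
4. **Identification and nonuniform regularity.** The same threshold governs bi-Lipschitz identification. When the Lipschitz bound depends on the representations, we find the critical moment condition for exact recovery (Propositions 1 and 2).

### 1.1 Related work

**Representation recovery.** The closest result is Theorem 1 of Anonymous (2027). The objective, the coefficient $\beta$, the linear bound, and the use of conditionally independent copies all come from that paper. Cao (2026) characterizes sufficient representations in conditional flow matching under general time weights. That argument uses a Gaussian source, whereas the paths here contain no noise.

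**Crossings and the midpoint.** Liu et al. (2023) interpret the minimal flow matching loss as a measure of path intersections. Tsimpos et al. (2026) give obstructions to straight flows with independent endpoints. Reu et al. (2025) show that singular fields can fit paths that meet at $t=\frac12$. Wang et al. (2026) use exchange symmetry to show that the exact midpoint velocity vanishes precisely when the endpoint laws agree, and derive an encoder loss from this criterion. We also use exchange symmetry, but our two conditional endpoint laws generally differ and the paths need never meet.

**Covering arguments.** Partition and packing arguments for two identically distributed vectors are classical in small-ball inequalities (Alon & Yuster, 1995; Li & Madiman, 2016). Our latent bound uses a stopping-time construction from quantitative differentiation (Dorronsoro, 1985; David & Semmes, 1993). We prove the versions we need.

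## 2 Paired flow matching with general time weights

### 2.1 Problem setup

Let $P$ be a law on $\mathbb R^D$ with finite second moment. Draw $Y_0,Y_1$ independently from $P$ and set $Y_t=(1-t)Y_0+tY_1$. For a measurable encoder $h:\mathbb R^D\to\mathbb R^k$, a measurable velocity $v$, and a finite Borel measure $\rho$ on $[0,1]$, define

$$
R=\int \mathbb E\big\|v(Y_t,t\mid h(Y_0),h(Y_1))-(Y_1-Y_0)\big\|^2\,\rho(dt),
\qquad
\mathcal E=\mathbb E\big\|Y-\mathbb E[Y\mid h(Y)]\big\|^2,
$$

where $Y\sim P$. Taking $\rho$ to be Lebesgue measure gives the original PairedFM loss.

Fix a Borel function $L:[0,1]\to[0,\infty)$. We call $(h,v)$ *admissible* if

$$
\|v(z,t\mid c_0,c_1)-v(z',t\mid c_0,c_1)\|\le L(t)\|z-z'\| \tag{1}
$$

for $\rho$-almost every $t$, all $z,z'\in\mathbb R^D$, and all $c_0,c_1\in h(\operatorname{supp}P)$. We do not assume that $L$ is integrable or that $h$ is continuous. If (1) is known only on some set of times, our upper bounds apply after restricting $\rho$ to that set.

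### 2.2 Endpoint and crossing coefficients

Write $u_+=\max\{u,0\}$. The *endpoint coefficient* of Anonymous (2027), with weight $\rho$, is

$$
\beta=\int\big[(1-tL(t))_+^2+(1-(1-t)L(t))_+^2\big]\,\rho(dt).
$$

Moving the source by $-a$ and the target by $b$ changes the displacement by $a+b$ and the state by $tb-(1-t)a$. The part of this change that the velocity cannot follow is measured by

$$
K_t(a,b)=\big(\|a+b\|-L(t)\|(1-t)a-tb\|\big)_+^2,
\qquad K(a,b)=\int K_t(a,b)\,\rho(dt).
$$

Let $S=\{a\in\mathbb R^D:\frac12\le\|a\|\le1\}$. The *crossing coefficient* is

$$
\gamma=\inf_\pi\iint K(a,b)\,\pi(da)\,\pi(db), \tag{2}
$$

where $\pi$ ranges over probability laws on $S$ that are invariant under $a\mapsto-a$. It depends only on $D$, $L$, and $\rho$.

## 3 Recovery guarantees

We first determine the worst-case error in terms of $\beta$ and $\gamma$. We then estimate $\gamma$ and turn to latent variables. Proofs appear in Appendices A–C.

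### 3.1 Optimal representation recovery

Let $\Omega(r)$ be the supremum of $\mathcal E$ over all laws $P$ on the closed unit ball of $\mathbb R^D$ and all admissible pairs with $R\le r$. For $r>0$, we read $r/0$ as $\infty$.

**Theorem 1 (Optimal recovery from the population loss).** *Let $D$, $L$, and $\rho$ be arbitrary.*

*(a) Every admissible pair satisfies $\beta\mathcal E\le R$. If $\gamma>0$, then also, for every $B>0$,*

$$
\mathcal E\le 2B\sqrt{R/\gamma}+4\,\mathbb E\big[\|Y\|^2\mathbf 1\{\|Y\|>B\}\big]. \tag{3}
$$

*(b) For every $r>0$,*

$$
\frac1{50}\min\Big\{1,\frac r\beta,\sqrt{\frac r\gamma}\Big\}
\;\le\;\Omega(r)\;\le\;
2\min\Big\{1,\frac r\beta,\sqrt{\frac r\gamma}\Big\}. \tag{4}
$$

*If $\beta>0$, then $\Omega(r)/r\to1/\beta$ as $r\downarrow0$. The lower bounds hold already for finitely supported laws and scalar 1-Lipschitz encoders.*

The coefficient $1/\beta$ in the earlier linear bound therefore cannot be reduced. The improvement comes from the square-root term, which is the smaller of the two loss-dependent terms whenever $r>\beta^2/\gamma$. This includes every loss level when $\beta=0<\gamma$. By (4), no further argument from the same assumptions can gain more than a universal constant.

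### 3.2 The exact regularity threshold

**Theorem 2 (Size of the crossing coefficient).**

*(a) In every dimension, $\gamma>0$ if and only if $\rho\{t:L(t)|t-\frac12|<1\}>0$.*

*(b) Let $\rho$ be Lebesgue measure. If $\Lambda\ge1$ and $L\le\Lambda$ on $[\frac13,\frac23]$, then $\gamma\ge(50\Lambda)^{-D}$. If $L\ge\lambda>0$ on $(0,1)$, then $\gamma\le(32/\lambda)^D$.*

Set $\tau(t)=\mathrm{dist}(t,\{0,\frac12,1\})$.

**Corollary 1 (Exact recovery).** *Zero loss implies $Y=\mathbb E[Y\mid h(Y)]$ almost surely, for every $P$ with finite second moment and every admissible pair, if and only if*

$$
\rho\{t:L(t)\tau(t)<1\}>0. \tag{5}
$$

*More precisely, exactly one of the following cases holds.*

| Condition | Worst-case error as $r\downarrow0$ |
|---|---|
| $L(t)\min\{t,1-t\}<1$ with positive $\rho$-measure | $\Omega(r)\sim r/\beta$ |
| The first condition fails, but (5) holds | $\Omega(r)\asymp\sqrt{r/\gamma}$ |
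| (5) fails | $\Omega(r)=\Omega(0)=1$ |

**Comparison with the endpoint bound.** Consider observations in the unit ball and uniform time sampling. If $L(t)=\Lambda/(t(1-t))$ on $(0,1)$ with $\Lambda\ge1$, then $\beta=0$ and the earlier theorem gives no conclusion. Theorems 1 and 2 give

$$
\tfrac1{50}\min\big\{1,(\Lambda/8)^{D/2}\sqrt r\big\}\le\Omega(r)\le2(225\Lambda)^{D/2}\sqrt r .
$$

The gain can also be arbitrarily large under the earlier hypotheses. For $\sigma>0$, the function $L(t)=2/(\sigma+t(1-t))$ is bounded. Since $tL(t)<1$ forces $t<\sigma$, symmetry gives $\beta\le2\sigma$. The endpoint bound is thus at least $R/(2\sigma)$. On the middle third, however, $L\le9$, so $\mathcal E\le2\cdot450^{D/2}\sqrt R$ uniformly in $\sigma$.

### 3.3 Recovery of latent variables

The first example shows that exponential dependence on $D$ is unavoidable for general data. The latent model of Anonymous (2027) removes it. Let $Y=f^\star(X)$, where $X$ takes values in a compact set $\mathcal X\subset\mathbb R^d$, normalized to have diameter at most one. Assume that, for constants $0<\underline{\mathsf L}\le\overline{\mathsf L}$,

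$$
\underline{\mathsf L}\|x-x'\|\le\|f^\star(x)-f^\star(x')\|\le\overline{\mathsf L}\|x-x'\|
\qquad(x,x'\in\mathcal X). \tag{6}
$$

Write $\mathcal E_X=\mathbb E\|X-\mathbb E[X\mid h(Y)]\|^2$.

**Theorem 3 (Optimal latent rate).** *Suppose $\rho\{t:L(t)|t-\frac12|<1\}>0$. Under (6), every admissible pair satisfies*

$$
\mathcal E+\mathcal E_X\le C\,R^{q_d},\qquad q_d=\min\Big\{\frac12,\frac2{d+2}\Big\}, \tag{7}
$$

*where $C$ depends only on $d,\underline{\mathsf L},\overline{\mathsf L},L,\rho$.*

*If also $\beta=0$, the exponent is optimal for every $d$ among bounds independent of $D$. Specifically, there is a sequence of models with $\underline{\mathsf L}=\frac23$, $\overline{\mathsf L}=3$, and admissible pairs with 1-Lipschitz encoders, along which $0<R\to0$ and $\mathcal E_X\asymp R^{q_d}$.*

The exponent reflects how many different secants $f^\star(x)-f^\star(x')$ can occur at each length scale. Counting each scale separately would lose a logarithmic factor at $d=2$. The proof avoids this loss by counting all scales together.

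### 3.4 Identification and nonuniform regularity

Anonymous (2027, Proposition 1 and Corollary 1) compares representation distances with observation distances using times near zero. If the velocity is Lipschitz in the source representation as well as the target representation, the comparison extends to condition (5).

**Proposition 1 (Identification).** *Suppose $(h,v)$ is admissible and $v$ is $L_c$-Lipschitz in each representation argument. For $\alpha\in(0,1)$ and independent $Y,\widetilde Y\sim P$,*

$$
\rho\{L\tau\le1-\alpha\}\;\mathbb E\big(\alpha\|Y-\widetilde Y\|-L_c\|h(Y)-h(\widetilde Y)\|\big)_+^2\le4R .
$$

*Under (5), zero loss therefore makes a Lipschitz encoder bi-Lipschitz on $\operatorname{supp}P$. If (5) fails, this implication is false.*

For exact recovery, the spatial bound need not be uniform over representations.

**Proposition 2 (Critical moment).** *Let $\rho$ be Lebesgue measure, and replace $L(t)$ in (1) by a finite measurable function $\ell(t,c_0,c_1)$. If*

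$$
\mathbb E\int_{1/3}^{2/3}\ell(t,h(Y_0),h(Y_1))^D\,dt<\infty,
$$

*then $R=0$ implies $\mathcal E=0$. In every dimension, this fails if the exponent $D$ is replaced by any $q\in(0,D)$.*

## 4 Discussion

The PairedFM loss protects a representation through the endpoints of the interpolation and through near-crossings in its interior. Together these determine the worst-case recovery error up to universal constants.

Our results concern population losses and the information retained by the encoder. They do not extend the generation guarantee of Anonymous (2027) to nonintegrable $L$, and such an extension is false in general. With the identity encoder and uniform time sampling, the field $v(z,t\mid c_0,c_1)=(z-c_0)/t$ has zero loss but ignores the target. Representation recovery thus holds under strictly weaker regularity than generation.

## A Proofs for optimal recovery

We use Kirszbraun's theorem (Kirszbraun, 1934): a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. We also use the following consequence of Cauchy–Schwarz.

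**Collision bound.** If a set of probability $p$ is partitioned into $N$ measurable cells, two independent draws fall in a common cell with probability at least $p^2/N$.

### A.1 Upper bounds

Let $Y'$ be a conditionally independent copy of $Y$ given $h(Y)$, and put $A=(Y-Y')/2$. Then $h(Y')=h(Y)$ almost surely, the law of $A$ is symmetric, and

$$
\mathcal E=\tfrac12\mathbb E\|Y-Y'\|^2=2\,\mathbb E\|A\|^2. \tag{A.1}
$$

**Lemma 1.** *For an admissible pair and independent copies $A_0,A_1$ of $A$, we have $R\ge2\,\mathbb EK(A_0,A_1)$.*

*Proof.* Take independent copies $(Y_0,Y_0')$ and $(Y_1,Y_1')$ of $(Y,Y')$. By symmetry, we may take $A_0=(Y_0'-Y_0)/2$ and $A_1=(Y_1-Y_1')/2$. Let $W_t$ and $W_t'$ be the velocity residuals of the pairs $(Y_0,Y_1)$ and $(Y_0',Y_1')$.

The two pairs have the same representations. Their displacements differ by $2(A_0+A_1)$ and their states by $2(tA_1-(1-t)A_0)$. Hence (1) gives

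$$
\|W_t-W_t'\|^2\ge4K_t(A_0,A_1). \tag{A.2}
$$

Given the representations, $W_t$ and $W_t'$ are independent and identically distributed. Thus $\mathbb E\|W_t-W_t'\|^2\le2\mathbb E\|W_t\|^2$. Integrating against $\rho$ proves the lemma. □

*Proof of Theorem 1(a).* The linear bound is the argument of Anonymous (2027), applied at each time. We include a short version.

Fix $t$ and condition on both representations, so that $Y_0$ and $Y_1$ remain independent. Write the residual as $W(Y_0,Y_1)$, and set $F_0(y)=\mathbb EW(y,Y_1)$ and $F_1(y)=\mathbb EW(Y_0,y)$. After centering, $F_0(Y_0)$ and $F_1(Y_1)$ are the projections of $W$ onto two orthogonal subspaces of $L^2$. With $\operatorname{Var}$ denoting total variance, it follows that

$$
\mathbb E\|W\|^2\ge\operatorname{Var}F_0(Y_0)+\operatorname{Var}F_1(Y_1).
$$

The map $F_0(y)-y$ is $(1-t)L(t)$-Lipschitz, and $F_1(y)+y$ is $tL(t)$-Lipschitz. Expressing each variance as half the mean squared distance between independent copies gives

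$$
\mathbb E\|W\|^2\ge(1-(1-t)L(t))_+^2\operatorname{Var}Y_0+(1-tL(t))_+^2\operatorname{Var}Y_1.
$$

Averaging over representations and integrating in time yields $R\ge\beta\mathcal E$.

For (3), set $b_j=2^{-j}B$ and $p_j=\Pr(b_j/2<\|A\|\le b_j)$ for $j\ge0$. Conditional on this event, $A/b_j$ has a symmetric law on $S$. The kernel $K$ is nonnegative and homogeneous of degree two. Keeping only the terms of Lemma 1 in which $A_0$ and $A_1$ lie in the same shell gives

$$
R\ge2\gamma\sum_{j\ge0}b_j^2p_j^2 .
$$

Since $\sum_jb_j^2=4B^2/3$, Cauchy–Schwarz yields

$$
2\,\mathbb E\big[\|A\|^2\mathbf 1\{\|A\|\le B\}\big]\le2\sum_jb_j^2p_j
\le2\sqrt{\frac{4B^2}3}\sqrt{\frac R{2\gamma}}\le2B\sqrt{R/\gamma}.
$$

Finally, $\|A\|\le\max\{\|Y\|,\|Y'\|\}$, so the remaining part of (A.1) is at most $4\mathbb E[\|Y\|^2\mathbf 1\{\|Y\|>B\}]$. □

### A.2 Matching examples

The examples merge each observation with its negative. For each pair of representations, the velocity then has to fit at most four points. The next lemma turns an approximate Lipschitz condition on these points into an exact one.

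**Lemma 2 (Shrinking a parallelogram).** *Let $M:\mathbb R^2\to\mathbb R^D$ be linear, let $\zeta\ge0$, and let $U=\{e_1,e_2,e_1+e_2,e_1-e_2\}$. There is a linear map $M'$ with*

$$
\|M'u\|\le(\|Mu\|-\zeta)_+\quad(u\in U),\qquad\|(M-M')e_i\|\le5\zeta\quad(i=1,2).
$$

*Proof.* Order $U$ as $u_1,\dots,u_4$ so that $s_i=\|Mu_i\|$ is nondecreasing. Each of $e_1,e_2$ is a linear combination of any two distinct members of $U$, with absolute coefficients summing to at most two. Hence $\|Me_i\|\le2s_2$. If $s_2\le\zeta$, take $M'=0$.

Otherwise, choose a coordinate functional $\xi$ with $\xi(u_1)=1$. It satisfies $|\xi|\le1$ on $U$. Let $w$ have the direction of $Mu_1$ and length $\min\{s_1,\zeta\}$. Define

$$
M'u=\lambda\,(Mu-\xi(u)w),\qquad\lambda=\frac{s_2-\zeta}{s_2+\zeta}\in(0,1].
$$

Then $\|M'u_1\|\le(s_1-\zeta)_+$. For $i\ge2$, we have $\|M'u_i\|\le\lambda(s_i+\zeta)\le s_i-\zeta$, because $(s-\zeta)/(s+\zeta)$ is nondecreasing in $s$. Finally,

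$$
\|(M-M')e_i\|\le(1-\lambda)\,2s_2+\zeta\le5\zeta .\qquad\square
$$

*Proof of Theorem 1(b).* The upper bound follows from part (a) with $B=1$ and from $\mathcal E\le1$. For the lower bound, fix $\epsilon\in(0,\frac14]$. We construct examples with $\mathcal E=\epsilon$ whose loss is at most

$$
\beta\epsilon+200\beta\epsilon^2+1600\gamma\epsilon^2 \tag{A.3}
$$

plus an arbitrarily small amount.

*The law and the encoder.* By dominated convergence, $K$ is continuous on $S\times S$. We can therefore choose a finitely supported symmetric law $\pi$ on $S$ for which $\gamma'=\iint K\,d\pi\,d\pi$ is arbitrarily close to $\gamma$. Put

$$
\mu=\int\|a\|^2\,d\pi\in[\tfrac14,1],\qquad p=\epsilon/\mu\le4\epsilon,\qquad P=(1-p)\delta_0+p\pi .
$$

Choose a unit vector $\theta$ such that $y\mapsto\langle\theta,y\rangle$ is injective on $\{0\}\cup\operatorname{supp}\pi$, and set $h(y)=|\langle\theta,y\rangle|$. On this set, the level sets of $h$ are $\{0\}$ and the pairs $\{\pm a\}$. Thus $\mathcal E=p\mu=\epsilon$. We define $v$ separately for each pair of level sets.

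*At least one level set is $\{0\}$.* If both are, use $v=0$. For source $0$ and target $\pm b$, use $v(z)=\min\{L(t),1/t\}\,z$. Its squared error is $(1-tL(t))_+^2\|b\|^2$. For source $\pm a$ and target $0$, use $v(z)=-\min\{L(t),1/(1-t)\}\,z$. These cases contribute $(1-p)p\mu\beta\le\beta\epsilon$ to the loss.

*The level sets are $\{\pm a\}$ and $\{\pm b\}$.* Fix $t$ and define $\zeta\ge0$ by

$$
\zeta^2=(1-(1-t)L(t))_+^2\|a\|^2+(1-tL(t))_+^2\|b\|^2+K_t(a,b)+K_t(a,-b).
$$

Lemma 2, applied to the matrix with columns $a,b$, gives $a',b'$ within distance $5\zeta$ of $a,b$ such that

$$
\|a'\|\le L(t)(1-t)\|a\|,\qquad\|b'\|\le L(t)t\|b\|,\qquad\|a'\pm b'\|\le L(t)\|(1-t)a\mp tb\|.
$$

These inequalities say that the assignment

$$
(1-t)\sigma_0a+t\sigma_1b\longmapsto\sigma_1b'-\sigma_0a',\qquad\sigma_0,\sigma_1\in\{\pm1\},
$$

is well defined and $L(t)$-Lipschitz. Extend it to $\mathbb R^D$ by Kirszbraun's theorem. Its mean squared error over the four sign choices is $\|a-a'\|^2+\|b-b'\|^2\le50\zeta^2$.

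To make the choice measurable in $t$, fix a sequence $(g_n)$ of 1-Lipschitz maps that is dense among such maps for locally uniform convergence. Given $\eta>0$, use $L(t)g_n$ for the first $n$ whose four-point error is at most $50\zeta^2+\eta$. Such an $n$ exists by density when $L(t)>0$, and because $a'=b'=0$ when $L(t)=0$. This index is a Borel function of $t$.

Apart from the arbitrarily small contribution of $\eta$, these pairs contribute at most

$$
50p^2(\beta\mu+2\gamma')\le200\beta\epsilon^2+1600\gamma'\epsilon^2.
$$

This establishes (A.3).

*The choice of $\epsilon$.* If $\epsilon$ is the left side of (4), then (A.3) is at most $(0.02+0.08+0.64)r<r$. This proves (4). If $\beta>0$, take instead $\epsilon=cr/\beta$ with fixed $c\in(0,1)$. Then (A.3) equals $cr+O(r^2)$, which is less than $r$ for small $r$. Hence $\liminf_{r\downarrow0}\Omega(r)/r\ge1/\beta$, and part (a) gives the reverse inequality. □

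### A.3 The crossing coefficient

*Proof of Theorem 2(a).* Suppose $L(t)|t-\frac12|<1$ with positive $\rho$-measure. Choose $\alpha\in(0,1)$ and $\Lambda\ge1$ such that

$$
T=\{t:L(t)\le\Lambda,\ L(t)|t-\tfrac12|\le1-\alpha\}
$$

has $\rho(T)>0$. Since $(1-t)a-tb=(\frac12-t)(a+b)+\frac12(a-b)$, every $t\in T$ satisfies

$$
\|a+b\|-L(t)\|(1-t)a-tb\|\ge\alpha\|a+b\|-\tfrac\Lambda2\|a-b\|.
$$

Put $\delta_*=\alpha/\Lambda<1$ and $c_*=\rho(T)\alpha^2/4$. If $\|a\|\ge s$ and $\|a-b\|\le\delta_*s$, then $\|a+b\|\ge s$, so the right side is at least $\alpha s/2$. Therefore

$$
\|a\|\ge s,\quad\|a-b\|\le\delta_*s\quad\Longrightarrow\quad K(a,b)\ge c_*s^2. \tag{A.4}
$$

The constants $\delta_*$ and $c_*$ do not depend on $D$. Partition $S$ into finitely many cells of diameter at most $\delta_*/2$, say $N$ of them. The collision bound and (A.4) with $s=\frac12$ give $\gamma\ge c_*/(4N)>0$.

Conversely, suppose $L(t)|t-\frac12|\ge1$ almost everywhere. For a unit vector $u$, both $K_t(u,u)=(2-L(t)|1-2t|)_+^2$ and $K_t(u,-u)$ vanish almost everywhere. The uniform law on $\{\pm u\}$ gives $\gamma=0$. □

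*Proof of Theorem 2(b).* Set $\delta=1/(6\Lambda)$ and take a maximal $\delta/2$-separated subset of the unit sphere, with $N$ points. It induces a partition of the sphere into $N$ cells of diameter at most $\delta$. The open balls of radius $\delta/4$ around its points are disjoint and lie between the spheres of radii $1\pm\delta/4$. Hence

$$
N\le(4/\delta+1)^D-(4/\delta-1)^D\le2D(25\Lambda)^{D-1}.
$$

Suppose the directions $\hat a,\hat b$ of $a,b\in S$ lie in one cell. Put $s=\|a\|+\|b\|\ge1$ and $t_*=\|a\|/s\in[\frac13,\frac23]$. Then

$$
(1-t)a-tb=s(t_*-t)\hat a+t\|b\|(\hat a-\hat b),\qquad\|a+b\|\ge s(1-\delta).
$$

Consequently, for $|t-t_*|\le\delta$,

$$
\|a+b\|-\Lambda\|(1-t)a-tb\|\ge s(1-\delta-2\Lambda\delta)\ge\tfrac12. \tag{A.5}
$$

These times occupy length at least $\delta$ in $[\frac13,\frac23]$. The collision bound and $2D\le2^D$ give

$$
\gamma\ge\frac\delta{4N}\ge\frac1{2D(25\Lambda)^D}\ge(50\Lambda)^{-D}. \tag{A.6}
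$$

For the upper bound, let $\pi$ be uniform on $S$. We have $K_t\le4$, and $K_t(a,b)>0$ requires $\|(1-t)a-tb\|<2/\lambda$. For $t\ge\frac12$ and fixed $a$, this confines $b$ to a ball of radius $4/\lambda$. Such a ball has $\pi$-measure at most $2(4/\lambda)^D$. For $t<\frac12$, exchange the roles of $a$ and $b$. Thus $\gamma\le8(4/\lambda)^D\le(32/\lambda)^D$. □

### A.4 Exact recovery at zero loss

*Proof of Corollary 1.* By definition, $\beta>0$ is equivalent to the first condition in the table. By Theorem 2(a), condition (5) is therefore equivalent to $\beta+\gamma>0$. Under (5), exact recovery follows from Theorem 1(a), with $B\to\infty$ in (3) when $\beta=0$. The first two rates follow from Theorem 1(b).

Suppose (5) fails. Let $Y$ be uniform on $\{\pm u\}$ for a unit vector $u$, and let $h$ be constant, so that $\mathcal E=1$. For $\tau(t)>0$, let $g_t$ be the piecewise linear interpolant of

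$$
g_t(\pm1)=0,\qquad g_t(2t-1)=2,\qquad g_t(1-2t)=-2,
$$

extended by zero outside $[-1,1]$. Its nonzero slopes have absolute values $1/\min\{t,1-t\}$ and $1/|t-\frac12|$. The field $v(z,t)=g_t(\langle z,u\rangle)u$ therefore has Lipschitz constant $1/\tau(t)$, which is at most $L(t)$ almost everywhere. It fits all four pairs exactly. The times with $\tau(t)=0$ are $\rho$-null because (5) fails, and we set $v=0$ there. Hence $R=0$. □

## B Proofs for latent recovery

### B.1 Counting secants across scales

**Lemma 3.** *Let $\mathcal X\subset\mathbb R^d$ have diameter at most one, let $f:\mathcal X\to\mathbb R^D$ be 1-Lipschitz, and let $\eta>0$. For each $j\ge0$, the set*

$$
\Sigma_j=\{f(x)-f(x'):x,x'\in\mathcal X,\ \|x-x'\|\le2^{-j}\}
$$

*can be covered by $N_j$ closed balls of radius $\eta2^{-j}$, where $\sum_{j\ge0}2^{-jd}N_j\le C(d,\eta)$.*

*Proof.* Extend $f$ to a 1-Lipschitz map on $\mathbb R^d$.

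*Reduction to one cube.* We use the standard one-third shift of dyadic grids. For $s\in\{0,\frac43\}^d$, call $s+4\cdot2^{-j}(n+[0,1)^d)$, with $n\in\mathbb Z^d$, a cube of level $j$. In each coordinate, the two possible sets of endpoints are at distance $\frac43\,2^{-j}$ from each other. An interval of length at most $2^{-j}$ avoids one of them. Thus any two points at distance at most $2^{-j}$ share a level-$j$ cube in one of the $2^d$ grids.

At most $4^d$ cubes of level zero meet $\mathcal X$ across all these grids. It suffices to fix one such cube $Q_0$ and cover the secants whose endpoints share a level-$j$ subcube of $Q_0$.

*Marked cubes.* The Jacobian $\nabla f$ exists almost everywhere and has operator norm at most one, so $\|\nabla f\|_F^2\le d$. Let $G_Q$ be its average over $Q$. Choose $\theta>0$ and an integer $m\ge1$, depending only on $d$ and $\eta$, such that

$$
4d(\theta+4\sqrt d\,2^{-m})\le\eta/2. \tag{B.1}
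$$

Mark $Q_0$. Proceeding down the levels, mark $Q$ if $\|G_Q-G_{Q^\uparrow}\|_F>\theta$, where $Q^\uparrow$ is the smallest marked cube strictly containing $Q$.

Set $V(Q)=\int_Q\|\nabla f-G_Q\|_F^2$. For a marked cube $Q$, the marked cubes $Q'$ with $(Q')^\uparrow=Q$ are disjoint. Decomposing the integral over each of them into variance and squared bias gives

$$
V(Q)\ge\sum_{Q'}\big(V(Q')+|Q'|\,\|G_{Q'}-G_Q\|_F^2\big)\ge\sum_{Q'}\big(V(Q')+\theta^2|Q'|\big).
$$

Iterate this inequality and use $V(Q_0)\le d|Q_0|$. If $n_i$ is the number of marked cubes of level $i$, we obtain $\sum_i2^{-id}n_i\le1+d/\theta^2$. Consequently $M_j=\sum_{i\le j+m}n_i$ satisfies

$$
\sum_{j\ge0}2^{-jd}M_j\le2^{md+1}(1+d/\theta^2). \tag{B.2}
$$

It remains to cover the level-$j$ secants by $C(d,\eta)M_j$ balls.

*Exceptional cubes.* Call a level-$j$ cube exceptional if it contains a marked cube with level in $\{j+1,\dots,j+m\}$. There are at most $M_j$ exceptional cubes. The secants of each can be covered by $C(d,\eta)$ balls of radius $\eta2^{-j}$, by taking an $\eta2^{-j-1}$-net for each endpoint.

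*The remaining cubes.* Let $Q$ be a nonexceptional level-$j$ cube, with side $b=4\cdot2^{-j}$. Let $Q^*$ be the smallest marked cube containing $Q$, possibly $Q$ itself. Every level-$(j+m)$ cube $Q'\subset Q$ is unmarked and has $(Q')^\uparrow=Q^*$. Hence $\|G_{Q'}-G_{Q^*}\|_F\le\theta$.

The map $g(x)=f(x)-G_{Q^*}x$ is 2-Lipschitz. Suppose $x,x'\in Q$ differ only in coordinate $i$, and consider the row of at most $2^m$ level-$(j+m)$ cubes joining them. By the fundamental theorem of calculus, the averages of $g$ over the two end faces of this row differ by

$$
2^{-m}b\sum_{Q'\text{ in the row}}(G_{Q'}-G_{Q^*})e_i ,
$$

which has norm at most $\theta b$. Each face average is within $2\sqrt d\,2^{-m}b$ of the corresponding value $g(x)$ or $g(x')$. Thus $\|g(x)-g(x')\|\le(\theta+4\sqrt d\,2^{-m})b$.

Changing one coordinate at a time and using (B.1), we conclude that every secant of $Q$ lies within $\eta2^{-j-1}$ of $G_{Q^*}([-b,b]^d)$. There are at most $M_j$ choices of $Q^*$. Since $G_{Q^*}$ has operator norm at most one, each of these images is covered by $C(d,\eta)$ balls of radius $\eta2^{-j-1}$. Doubling the radii covers the secants, and (B.2) completes the proof. □

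### B.2 The latent rate

*Proof of Theorem 3: upper bound.* Dividing observations and velocities by $\overline{\mathsf L}$ preserves (1), so assume $\overline{\mathsf L}=1$. Let $X'$ be a conditionally independent copy of $X$ given $h(Y)$. We may take $2A=f^\star(X)-f^\star(X')$. With $p_j=\Pr(2^{-j-1}<\|X-X'\|\le2^{-j})$,

$$
\mathcal E\le\mathcal E_X=\tfrac12\mathbb E\|X-X'\|^2\le\sum_{j\ge0}4^{-j}p_j.
$$

On the event defining $p_j$, we have $2A\in\Sigma_j$ and $\|A\|\ge s_j:=\underline{\mathsf L}\,2^{-j-2}$. Apply Lemma 3 with $\eta=\delta_*\underline{\mathsf L}/4$, and partition this event according to the first covering ball that contains $2A$. Two values of $A$ from one cell differ by at most $\eta2^{-j}=\delta_*s_j$. Lemma 1, (A.4), and the collision bound give

$$
R\ge2c_*\sum_js_j^2\frac{p_j^2}{N_j}=\frac{c_*\underline{\mathsf L}^2}8\sum_j4^{-j}\frac{p_j^2}{N_j}.
$$

For any integer $n\ge0$, Cauchy–Schwarz and Lemma 3 now yield

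$$
\mathcal E_X\le4^{-n}+C\sqrt R\,\Big(\sum_{j<n}4^{-j}N_j\Big)^{1/2}
\le4^{-n}+C'\,2^{n(d-2)_+/2}\sqrt R .
$$

If $d\le2$ or $R=0$, let $n\to\infty$. If $d\ge3$ and $0<R<1$, choose $n$ with $2^{-n}\le R^{1/(d+2)}<2^{1-n}$. Both terms are then $O(R^{2/(d+2)})$. If $R\ge1$, use $\mathcal E_X\le1$. □

*Proof of Theorem 3: optimality.* Since $\beta=0$, for $\rho$-almost every $t$ we have $t\in(0,1)$ and $L(t)\ge\max\{1/t,1/(1-t)\}$. Write $|\rho|=\rho([0,1])>0$ and fix a unit vector $u\in\mathbb R^d$.

For $d\le2$, let $X$ equal $0$ with probability $1-p$ and each of $\pm u/2$ with probability $p/2$. Take $f^\star(x)=(x,0)$ and $h(y)=\|y\|$. Use $v(z)=z/t$ when only the source is zero, $v(z)=-z/(1-t)$ when only the target is zero, and $v=0$ otherwise. Then $\mathcal E_X=p/4$ and $R=|\rho|p^2/2$. Letting $p\to0$ gives the claim.

For $d\ge3$, set $s=1/(n\sqrt d)$ and $G=s\{1,\dots,n\}^d$. Let $X$ be uniform on the points $g\pm su/4$ with $g\in G$. This set has diameter at most one. Define

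$$
f^\star(g\pm su/4)=(g,\pm se_g/4)\in\mathbb R^d\times\mathbb R^G,
$$

where $(e_g)$ is the standard basis of $\mathbb R^G$. This map preserves the distance within each pair. For different grid points at distance $\Delta\ge s$, latent distances lie in $[\Delta/2,3\Delta/2]$ and observation distances lie in $[\Delta,3\Delta/2]$. Thus (6) holds with constants $\frac23$ and $3$.

Let $h(x,z)=x$, so that $\mathcal E_X=s^2/16$. For $g\ne g'$, set

$$
v((x,z),t\mid g,g')=\Big(g'-g,\ \frac{z_{g'}}te_{g'}-\frac{z_g}{1-t}e_g\Big).
$$

This field is exact and has Lipschitz constant $\max\{1/t,1/(1-t)\}$. For $g=g'$, set $v=0$. This case has probability $n^{-d}$ and mean squared error $s^2/8$. Hence $R=|\rho|n^{-d}s^2/8\asymp n^{-d-2}$, while $\mathcal E_X\asymp n^{-2}$. □

## C Proofs for identification and nonuniform regularity

*Proof of Proposition 1.* Let $Z\sim P$ be independent of $Y,\widetilde Y$. According to whether $\tau(t)$ equals $t$, $1-t$, or $|t-\frac12|$, compare the source–target pairs

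$$
(Z,Y)\text{ and }(Z,\widetilde Y),\qquad(Y,Z)\text{ and }(\widetilde Y,Z),\qquad\text{or}\qquad(Y,\widetilde Y)\text{ and }(\widetilde Y,Y).
$$

Put $m=1$ in the first two cases and $m=2$ in the third. The displacements differ by $m\|Y-\widetilde Y\|$ in norm, the states differ by $m\tau(t)\|Y-\widetilde Y\|$, and $m$ representation arguments change. The two residuals therefore differ in norm by at least

$$
m\big((1-L(t)\tau(t))\|Y-\widetilde Y\|-L_c\|h(Y)-h(\widetilde Y)\|\big)_+ .
$$

Each pair has law $P\otimes P$, so the mean squared difference of the residuals is at most four times the loss at time $t$. Integrating over $\{L\tau\le1-\alpha\}$ proves the inequality.

Under (5), this set has positive measure for some $\alpha$. Zero loss then gives $\alpha\|y-\tilde y\|\le L_c\|h(y)-h(\tilde y)\|$ for $P\otimes P$-almost every pair. Continuity of $h$ extends this to all pairs in the support. If (5) fails, the example in Appendix A.4 has zero loss, a constant encoder, and a velocity that does not depend on the representations. □

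*Proof of Proposition 2.* Suppose $R=0$. The argument for (A.2) shows that

$$
\|A_0+A_1\|\le\ell(t,h(Y_0),h(Y_1))\,\|(1-t)A_0-tA_1\|
$$

almost surely for almost every $t$. If $\mathcal E>0$, then $p=\Pr(A\in sS)>0$ for some $s>0$. For any $\Lambda\ge1$, apply (A.5) to $A_0/s$ and $A_1/s$, together with the collision bound. This shows that $\ell>\Lambda$ on a set of outcomes and times in $[\frac13,\frac23]$ of product measure at least $p^2\delta/N$. By (A.6), this measure is at least $p^2(50\Lambda)^{-D}$. Integrating against $D\Lambda^{D-1}\,d\Lambda$ shows that the $D$th moment of $\ell$ is infinite, a contradiction.

For sharpness, let $Y$ be uniform on the unit sphere $\mathbb S^{D-1}$ and let $h(y)=yy^\top$, so that $\mathcal E=1$. Given level sets $\{\pm a\}$ and $\{\pm b\}$, the four states $z_\sigma=(1-t)\sigma_0a+t\sigma_1b$ have minimal separation

$$
\Delta=2\min\{t,\,1-t,\,\|(1-t)a+tb\|,\,\|(1-t)a-tb\|\}.
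$$

Moreover,

$$
\|(1-t)a\pm tb\|^2=(1-2t)^2+t(1-t)\|a\pm b\|^2, \tag{C.1}
$$

so $\Delta>0$ whenever $\tau(t)>0$. At these times, define

$$
v(z,t\mid aa^\top,bb^\top)=\sum_{\sigma\in\{\pm1\}^2}\big(1-\|z-z_\sigma\|/\Delta\big)_+(\sigma_1b-\sigma_0a).
$$

This expression does not depend on the signs chosen for $a$ and $b$. It fits all four pairs exactly and is Lipschitz with constant $\ell=8/\Delta$. At the three remaining times, set $v=0$ and $\ell=0$. Then $R=0$.

By (C.1), on the $D$-dimensional set $[\frac13,\frac23]\times\mathbb S^{D-1}$, the separation $\Delta$ is at least a constant times the distance from $(t,b)$ to $\{(\frac12,a),(\frac12,-a)\}$. Hence $\ell^q$ is integrable over this set for every $q\in(0,D)$, uniformly in $a$. □
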